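# A sampled interior-point decomposition algorithm for stochastic infinity norm optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider two-stage stochastic infinity norm optimization with $K$ scenarios, first-stage dimension $n$ and second-stage dimension $m$. Started near the central path, the short-step algorithm of Alzalg and Tamsaouete reduces the barrier parameter from $\mu^0$ to $\varepsilon$ in $\mathcal O(\sqrt{n+Km}\,L)$ iterations, where $L=1+\ln(\mu^0/\varepsilon)$. Each iteration solves all $K$ second-stage barrier problems exactly and forms their Hessians. We give a randomized algorithm that starts from the same point, supplied with its second-stage solutions, and meets the same termination test with high probability in exact arithmetic. It takes $\mathcal O(\sqrt{n+Km}\,L+\sqrt K\ln K)$ iterations, but an iteration solves only $\widetilde{\mathcal O}(\sqrt K+n)$ second-stage linear systems, each with one right-hand side. For $K\ge n^2$, the whole run therefore uses on average $\widetilde{\mathcal O}(\sqrt m\,L)$ linear systems per scenario, a bound that depends on $n$ and $K$ only through logarithms. The result extends to arbitrary nondegenerate self-concordant barriers.

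**Keywords:** Infinity norm optimization, Stochastic programming, Interior-point methods, Decomposition, Randomized algorithms

**AMS Subject classification:** 90C15, 90C25, 90C51, 68W20

## 1. Introduction

This paper concerns the amount of second-stage work needed to solve the two-stage stochastic infinity norm programming (SINP) problem

$$
\begin{array}{ll}
\min & c^{\mathsf T}x+\sum_{k=1}^K d_k^{\mathsf T}y_k\\
\text{s.t.} & Ax=b,\quad x\in\mathcal I^n,\\
& W_ky_k=q_k+T_kx,\quad y_k\in\mathcal I^m,\quad k=1,\dots,K.
\end{array}\tag{1}
$$

Here $\mathcal I^n\triangleq\{x\in\mathbb R^n: x_0\ge\max_{1\le i\le n-1}|x_i|\}$ is the infinity norm cone, and the scenario probabilities are included in the vectors $d_k$. We write $L\triangleq1+\ln(\mu^0/\varepsilon)$, where $\mu^0\ge\varepsilon>0$ are the initial and target barrier parameters.

Interior-point versions of Benders' decomposition smooth each recourse function with a barrier and apply Newton's method in the first stage. Zhao [21] analyzed this scheme for linear programs, Mehrotra and Özevin [15] for semidefinite programs, Alzalg [1] for second-order cone programs, and Chen and Mehrotra [5] for convex programs. Alzalg and Tamsaouete [2, Theorems 3 and 4] treated (1) and obtained $\mathcal O(\sqrt{n+Km}\,L)$ Newton iterations with short steps and $\mathcal O((n+Km)L)$ with long steps. Every iteration visits every scenario, so the bound on the work *per scenario* grows with $K$. Mehrotra and Özevin [16] removed this growth for a weighted barrier under an additional probabilistic assumption.

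General methods also apply to (1). The cutting plane method of Vaidya [20] solves each scenario about $n$ times per digit of accuracy. The square-root-of-rank bound of Lee and Sidford [12], applied directly to (1), still grows like $\sqrt{Km}$ in general. Cohen, Lee and Song [7] and Lee, Song and Zhang [13] showed that the central path can be followed with lazily updated data. Dong, Lee and Ye [9] and Gu and Song [10] used this for programs of small treewidth, which gives running times nearly linear in $K$ for (1). Their methods maintain a factorization of the entire Newton system. For dense programs without block structure, Jiang, Kyng and Zöcklein [11] recently reached matrix multiplication time.

We measure second-stage work in *solves*. A solve is one Newton system of one scenario with one right-hand side. We show that the termination test of [2] can be met, with high probability, after

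$$\widetilde{\mathcal O}\big(\sqrt{n+Km}\,(\sqrt K+n)\,L\big)$$

solves in total. For $K\ge n^2$ this is $\widetilde{\mathcal O}(\sqrt m\,L)$ solves per scenario on average. Up to logarithms, that is what short-step path following spends on $K$ *uncoupled* second-stage problems. The improvement is in the total work; the number of sequential iterations is not reduced.

The algorithm keeps an old multiplier for each scenario, much as SAGA [8] keeps old gradients, and corrects a small random set of them in each iteration. Several of its ingredients are known. Sampled steps whose infeasibility is corrected later come from van den Brand et al. [3, 4], who treat scalar variables. Liu, Peng, Tang, Weng and Yang [14] treat blocks of constant dimension. Trees of Gaussian sketches appear in [9], and our first Hessian approximation uses the repeated halving of Cohen et al. [6]. Our contribution is a method and an analysis for large blocks that are accessed only through solves, with square-root dependence on their barrier parameter.

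Section 2 collects facts about the barrier, and Section 3 introduces linearized recourse functions. Section 4 explains the sampling. Section 5 states the algorithm and its complexity, and Section 6 concludes. Appendix A contains the complexity proofs.

## 2. The barrier function and its local norms

We make the following assumption throughout.

**Assumption 1.** *We have $n,m,K\ge2$, and $A,W_1,\dots,W_K$ are of full row rank.*

We use the barrier $\ell(x)\triangleq-\sum_{i=1}^{n-1}\ln(x_0^2-x_i^2)$ of [2], and the same letter in dimension $m$. It is self-concordant [2, Theorem 1]. Put

$$\vartheta_0\triangleq2(n-1),\qquad \vartheta\triangleq2(m-1),\qquad \nu\triangleq\vartheta_0+K\vartheta .$$

For $H\succ0$, let $\|v\|_H\triangleq(v^{\mathsf T}Hv)^{1/2}$. For an interior point $y$, let $\|\cdot\|_y$ be the norm given by $\nabla^2\ell(y)$, and let $\|\cdot\|_y^*$ be its dual. Define $\operatorname{dist}(y,y')$ as the least $t\ge0$ such that

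$$e^{-t}\|\cdot\|_y\le\|\cdot\|_{y'}\le e^t\|\cdot\|_y .$$

This function is symmetric and satisfies the triangle inequality.

**Lemma 1.** *Let $y,\hat y\in\operatorname{int}\mathcal I^m$.*

1. *We have $\nabla^2\ell(y)=B(y)^{\mathsf T}B(y)\succ0$ for a matrix $B(y)$ with $\mathcal O(m)$ rows and nonzero entries, and $\|\nabla\ell(y)\|_y^*\le\sqrt\vartheta$.*
2. *If $r=\|y'-y\|_y<1$, then $y'$ is interior, $\operatorname{dist}(y,y')\le-\ln(1-r)$, and*
$$\|\nabla\ell(y')-\nabla\ell(y)-\nabla^2\ell(y)(y'-y)\|_y^*\le r^2/(1-r).$$
3. *If every point of $[y,y']$ is interior and within distance $t$ of $\hat y$, then*
$$\|\nabla\ell(y')-\nabla\ell(y)-\nabla^2\ell(\hat y)(y'-y)\|_{\hat y}^*\le(e^{2t}-1)\|y'-y\|_{\hat y}.$$

*The same statements hold on $\mathcal I^n$ with $n,\vartheta_0$ in place of $m,\vartheta$.*

**Proof** Let $B(y)$ have the rows $a^{\mathsf T}/(a^{\mathsf T}y)$, where $a=e_0\pm e_i$ for $1\le i\le m-1$. This matrix has full column rank, and $\nabla\ell(y)=-B(y)^{\mathsf T}\mathbf 1$. Hence $\|\nabla\ell(y)\|_y^*$ is the length of an orthogonal projection of $\mathbf 1\in\mathbb R^\vartheta$, which proves item 1. The first two claims in item 2 are [17, Theorems 4.1.5 and 4.1.6]. Both displayed inequalities follow by integrating the Hessian along the segment. □

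For $z=(x;y_1;\dots;y_K)$ and $\tau=1/\mu$, define

$$F_\tau(z)\triangleq\tau c^{\mathsf T}x+\ell(x)+\sum_k\big(\tau d_k^{\mathsf T}y_k+\ell(y_k)\big)$$

on the strictly feasible set of (1). Let $\lambda(z,\tau)$ be the Newton decrement of $F_\tau$ on this set. The composite barrier function of [2] is $\eta(x,\mu)=\mu\min_{y_1,\dots,y_K}F_\tau$. The proximity measure $\delta(x,\mu)$ of [2] is the Newton decrement of $\eta(\cdot,\mu)/\mu$, and the proximity condition is $\delta(x,\mu)\le\kappa\triangleq(2-\sqrt3)/2$.

**Lemma 2.** *If $\lambda(z,1/\mu)\le1/10$, then $\delta(x,\mu)\le\kappa$, and the objective value of $z$ is within $2\nu\mu$ of the optimal value of (1).*

**Proof** Write $\lambda=\lambda(z,\tau)$. By [17, Theorems 4.1.11 and 4.1.13], $F_\tau$ has a minimizer $z^*$, with

$$F_\tau(z)-F_\tau(z^*)\le-\lambda-\ln(1-\lambda)<0.006,\qquad\|z-z^*\|_z\le\lambda/(1-\lambda).$$

The function $\eta(\cdot,\mu)/\mu$ is self-concordant [2, Lemma 5], [5]. A damped Newton step decreases it by at least $\delta-\ln(1+\delta)$, where $\delta=\delta(x,\mu)$. Thus $\delta-\ln(1+\delta)<0.006<\kappa-\ln(1+\kappa)$, and $\delta\le\kappa$.

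Let $\Phi$ be the barrier part of $F_\tau$, which has parameter $\nu$. For feasible $z'$ we have $\nabla\Phi(z^*)^{\mathsf T}(z'-z^*)\le\nu$ [17, Theorem 4.2.4], so $z^*$ is within $\nu\mu$ of optimal. The objective values of $z$ and $z^*$ differ by

$$\mu(\nabla F_\tau(z)-\nabla\Phi(z))^{\mathsf T}(z-z^*)\le\mu(\lambda+\sqrt\nu)/9\le\nu\mu.\qquad\square$$

## 3. The linearized recourse functions

Each scenario stores a multiplier $u_k$ and an *anchor* $(\hat x_k,\hat y_k)$, where $\hat y_k$ is interior and $W_k\hat y_k=q_k+T_k\hat x_k$. Put $G_k\triangleq\nabla^2\ell(\hat y_k)$, and write $\|\cdot\|_k$ for $\|\cdot\|_{\hat y_k}$.

**Definition 1.** A *solve* for scenario $k$ takes $f\in\mathbb R^m$ and $\xi\in\mathbb R^n$. It returns the unique solution $(v,w)$ of

$$G_kv-W_k^{\mathsf T}w=-f,\qquad W_kv=T_k\xi,\tag{2}$$

together with $W_k^{\mathsf T}w$ and $T_k^{\mathsf T}w$.

For $f=0$, write $v=J_k\xi$. Given an interior first-stage point $x$, define

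$$M_k\triangleq B(\hat y_k)J_k,\qquad H\triangleq\nabla^2\ell(x)+\sum_kM_k^{\mathsf T}M_k,\qquad\sigma_k\triangleq\operatorname{trace}(M_kH^{-1}M_k^{\mathsf T}).$$

Note that $\sum_k\sigma_k\le n$. The algorithm does not form $J_k$, $M_k$ or $H$.

**Lemma 3.** *The following statements hold.*

1. *$\|M_k\xi\|_2=\|J_k\xi\|_k=\min\{\|v\|_k:W_kv=T_k\xi\}$.*
2. *If $\xi=0$ in (2), then $\|v\|_k\le\|f\|_k^*$, $J_k^{\mathsf T}G_kv=0$ and $T_k^{\mathsf T}w=J_k^{\mathsf T}f$. In particular, multiplying a vector by $M_k$ or $M_k^{\mathsf T}$ takes one solve.*
3. *$\|J_k^{\mathsf T}f\|_{H^{-1}}\le\sqrt{\sigma_k}\,\|f\|_k^*$, and $\|\sum_kJ_k^{\mathsf T}f_k\|_{H^{-1}}^2\le\sum_k(\|f_k\|_k^*)^2$.*

**Proof** With $f=0$, system (2) is the optimality system of the minimum in item 1. It gives $W_kJ_k=T_k$, and it shows that the columns of $G_kJ_k$ lie in the range of $W_k^{\mathsf T}$. Hence $J_k^{\mathsf T}G_kv=0$ whenever $W_kv=0$. Multiplying the first equation of (2) by $v^{\mathsf T}$ and by $J_k^{\mathsf T}$ completes item 2.

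For item 3, use $f^{\mathsf T}J_k\xi\le\|f\|_k^*\|M_k\xi\|_2$, together with $\|M_k\xi\|_2^2\le\sigma_k\|\xi\|_H^2$ and $\sum_k\|M_k\xi\|_2^2\le\|\xi\|_H^2$. □

The second-stage iterates are defined implicitly by

$$y_k\triangleq\hat y_k+J_k(x-\hat x_k).\tag{3}$$

They always satisfy $W_ky_k=q_k+T_kx$. When they are interior, we define the dual slacks, the second-stage errors and the first-stage residual by

$$s_k\triangleq d_k-W_k^{\mathsf T}u_k,\qquad E_k\triangleq\tau s_k+\nabla\ell(y_k),\qquad R\triangleq\tau\Big(c+\sum_kT_k^{\mathsf T}u_k\Big)+\nabla\ell(x).\tag{4}$$

The sum in $R$ is stored, so $R$ is available without visiting any scenario. We measure it by $|R|_H\triangleq\max\{R^{\mathsf T}\xi:A\xi=0,\ \|\xi\|_H\le1\}$.

**Lemma 4.** *Let $z$ be strictly feasible.*

1. *If $\operatorname{dist}(y_k,\hat y_k)\le t$ for all $k$, then $\lambda(z,\tau)\le e^t\big(|R|_H+(\sum_k(\|E_k\|_k^*)^2)^{1/2}\big)$.*
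2. *Suppose that $(\hat x_k,\hat y_k)=(x,y_k)$ for all $k$. Let $(v_k,w_k)$ solve (2) with $\xi=0$ and $f=\tau d_k+\nabla\ell(y_k)$, and take $u_k=w_k/\tau$. Then*
$$\lambda(z,\tau)^2=|R|_H^2+\sum_k(\|E_k\|_k^*)^2 .$$
*If each $y_k$ minimizes its second-stage barrier problem, then $\lambda(z,\tau)=\delta(x,1/\tau)$.*

**Proof** Along a feasible direction $(\xi;\Delta y_1;\dots;\Delta y_K)$, the derivative of $F_\tau$ is $R^{\mathsf T}\xi+\sum_kE_k^{\mathsf T}\Delta y_k$. By Lemma 3, $\|\xi\|_H^2\le\|\xi\|_x^2+\sum_k\|\Delta y_k\|_k^2$. Item 1 now follows from the Cauchy–Schwarz inequality.

In item 2 we have $E_k=-G_kv_k$. Write $\Delta y_k=J_k\xi+v_k'$ with $W_kv_k'=0$. The first and second derivatives of $F_\tau$ become

$$R^{\mathsf T}\xi-\sum_kv_k^{\mathsf T}G_kv_k'\qquad\text{and}\qquad\|\xi\|_H^2+\sum_k\|v_k'\|_k^2,\tag{5}$$

which gives the identity. At the second-stage minimizers, $v_k=0$, and $R$ and $H$ are the gradient and Hessian of $\tau\eta$ [2, Lemma 3]. □

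## 4. The sampling of the scenarios

Fix a failure probability $\beta\in(0,1/2]$, and let $Q\triangleq\lceil C\ln(nm\nu L/\beta)\rceil$ for a sufficiently large absolute constant $C$. The notation $\widetilde{\mathcal O}$ hides fixed powers of $Q$. A probability is *negligible* if it is at most a fixed polynomial in $n,m,\nu,L,Q$ times $e^{-c_0Q}$, where $c_0>0$ does not depend on $C$.

A *Gaussian matrix with $r$ columns* has independent $\mathcal N(0,1/r)$ entries. We use three standard tail bounds.

**(T1)** If $\Omega$ is such a matrix, $a$ is fixed and $0<\varrho<1$, then $\|a^{\mathsf T}\Omega\|_2^2\in(1\pm\varrho)\|a\|_2^2$, except with probability $2e^{-r\varrho^2/8}$.

**(T2)** Let $Y_i$ be independent symmetric $n\times n$ matrices with $0\preceq Y_i\preceq H/Q$ and $\sum_i\mathbb EY_i\preceq H$. Then $-H/10\preceq\sum_i(Y_i-\mathbb EY_i)\preceq H/10$, except with probability $2ne^{-Q/300}$. This follows from the matrix Bernstein inequality [19, Theorem 1.4].

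**(T3)** Let a martingale in a Euclidean space start at zero and have increments of norm at most $a$, whose conditional second moments sum to at most $V$. Its norm ever reaches $t$ with probability at most $2\exp(-t^2/(2V+2at/3))$ [18, Theorem 3.4].

**Definition 2.** A matrix $X$ with $n$ rows is *admissible* if $\sum_k\|M_kX\|_F^2\le1$. An *$X$-draw* returns scenario $k$ with probability

$$p_k\triangleq\frac1{2K}+\frac14\|M_kX\|_F^2,\tag{6}$$

and returns nothing with the remaining probability.

We first use draws to refine a rough approximation $P$ of $H$ by leverage score sampling. Let $P^{-1/2}$ denote any square matrix with $P^{-1/2}(P^{-1/2})^{\mathsf T}=P^{-1}$. Take a fresh Gaussian matrix $\Omega$ with $Q$ columns, and put $X_1\triangleq P^{-1/2}\Omega/\sqrt{6n}$.

Make $96Qn$ independent $X_1$-draws. When a draw returns $k$, select the row $a^{\mathsf T}$ of $M_k$ with probability $p_a/p_k$, where $p_a\triangleq\|a^{\mathsf T}X_1\|_2^2/4$, and select nothing with the remaining probability. Given $M_kX_1$, fetching the selected row takes one solve. Counting repetitions, set

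$$P^+\triangleq\nabla^2\ell(x)+\frac1{96Qn}\sum_{a\text{ selected}}\frac{aa^{\mathsf T}}{p_a}.\tag{7}$$

**Lemma 5.** *If $H/2\preceq P\preceq2H$, then, except with negligible probability,*

$$\sum_k\|M_kX_1\|_F^2\le\frac12,\qquad\|M_kX_1\|_F^2\ge\frac{\sigma_k}{24n}\ \text{ for all }k,\qquad0.9H\preceq P^+\preceq1.1H.$$

**Proof** By (T1), except with negligible probability, every row $a^{\mathsf T}$ of every $M_k$ satisfies

$$\tfrac14\,a^{\mathsf T}H^{-1}a\le\|a^{\mathsf T}P^{-1/2}\Omega\|_2^2\le3\,a^{\mathsf T}H^{-1}a.\tag{8}$$

Summation gives the first two claims. Condition on such an $\Omega$. Each draw selects $a$ with probability $p_a\ge a^{\mathsf T}H^{-1}a/(96n)$. Therefore $\mathbb EP^+=H$, and each draw contributes at most $H/Q$ to (7). Apply (T2). □

We next generate draws without computing all the numbers $p_k$. Place the scenarios at the leaves of a binary tree of depth $D=\lceil\log_2K\rceil$. Whenever scenario $k$ receives a new anchor, take a fresh Gaussian matrix $\Xi_k$ with $QD^2$ columns and compute $M_k^{\mathsf T}\Xi_k$. A node with leaf set $U$ stores

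$$Z_U\triangleq\sum_{k\in U}M_k^{\mathsf T}\Xi_k .$$

A change of anchor thus costs $\widetilde{\mathcal O}(1)$ solves and $\widetilde{\mathcal O}(n+m)$ other operations.

To make a draw, first propose a leaf. With probability $1/2$, choose it uniformly. Otherwise descend from the root, choosing children $U$ in proportion to $\|Z_U^{\mathsf T}X\|_F^2$, or uniformly if these numbers vanish. The total probability $\hat p_k$ of proposing the resulting leaf $k$ can be computed along its path. Compute $M_kX$ and $p_k$, and accept $k$ with probability $\min\{1,p_k/\hat p_k\}$. If $X$ has at most $Q+1$ columns, this also costs $\widetilde{\mathcal O}(1)$ solves and $\widetilde{\mathcal O}(n+m)$ other operations.

**Lemma 6.** *Consider an algorithm that makes a number of draws polynomial in $n,m,\nu,L,Q$, with admissible matrices of at most $Q+1$ columns, and does not otherwise use the tree. Its runs with exact draws and with the above procedure can be coupled so that they agree, except with negligible probability.*

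**Proof** Generate all the matrices $\Xi_k$ in advance. The run with exact draws is independent of them. Condition on this run and apply (T1) to each node and each column of each $X$. Except with negligible probability, every draw satisfies

$$\|Z_U^{\mathsf T}X\|_F^2\in\Big(1\pm\frac1{4D}\Big)\sum_{k\in U}\|M_kX\|_F^2\qquad\text{for all nodes }U.\tag{9}$$

Under (9), admissibility shows that the descent reaches $k$ with probability at least

$$(1-1/(2D))^D\|M_kX\|_F^2\ge\|M_kX\|_F^2/2 .$$

Hence $\hat p_k\ge p_k$, and the procedure has exactly the law (6). For any fixed values of the $\Xi_k$, the two runs therefore have the same transition probabilities until (9) first fails. Couple them up to that time. □

Finally, we need a first approximation of $H$.

**Lemma 7.** *Given $x$ and the anchors, $\widetilde{\mathcal O}(K+n)$ solves suffice to compute $P$ with $0.9H\preceq P\preceq1.1H$, except with negligible probability.*

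**Proof** We follow [6]. Let $\mathcal A_0$ be the indexed family of all rows of the matrices $M_k$. Obtain $\mathcal A_{j+1}$ by keeping each member of $\mathcal A_j$ independently with probability $1/2$. Put $H_j=\nabla^2\ell(x)+\sum_{a\in\mathcal A_j}aa^{\mathsf T}$. Except with negligible probability, $\mathcal A_Q$ is empty, and we begin with $P_Q=\nabla^2\ell(x)$.

Suppose that $0.9H_{j+1}\preceq P_{j+1}\preceq1.1H_{j+1}$. With $KQ$ solves, compute $t_a=\|a^{\mathsf T}P_{j+1}^{-1/2}\Omega\|_2^2$ for all rows, using a fresh $\Omega$. Fetch each $a\in\mathcal A_j$ independently with probability $p'_a=\min\{1,4Qt_a\}$. Let $P_j$ be $\nabla^2\ell(x)$ plus the sum of $aa^{\mathsf T}/p'_a$ over the fetched rows.

As in (8), $4t_a\ge a^{\mathsf T}H_{j+1}^{-1}a\ge a^{\mathsf T}H_j^{-1}a$. Applying (T2) to the rows with $p'_a<1$ gives $0.9H_j\preceq P_j\preceq1.1H_j$. These estimates fail with negligible probability, and the output is $P_0$.

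It remains to count fetched rows. While the estimates hold, $p'_a\le12Q\min\{1,a^{\mathsf T}H_{j+1}^{-1}a\}$. Let $H^a$ be $H_{j+1}$ with row $a$ added if it is absent. Given $\mathcal A_j$, this matrix is independent of whether $a\in\mathcal A_{j+1}$. The Sherman–Morrison formula gives

$$\mathbb E\sum_{a\in\mathcal A_j}\min\{1,a^{\mathsf T}H_{j+1}^{-1}a\}\le2\,\mathbb E\sum_{a\in\mathcal A_j}a^{\mathsf T}(H^a)^{-1}a=4\,\mathbb E\sum_{a\in\mathcal A_{j+1}}a^{\mathsf T}H_{j+1}^{-1}a\le4n.$$

Thus at most $48Q^2n$ rows are fetched in expectation before any estimate fails. Abandon an attempt if it needs more than $200Q^2n$ rows, and allow $Q$ independent attempts. By Markov's inequality, each is abandoned with probability at most $1/2$. □

## 5. The algorithm and its complexity

Given a first-stage step $\xi$, a scale $\theta>0$ and a relative increase $h$ of $\tau$, define

$$\gamma_k\triangleq\frac{\|M_k\xi\|_2}{\theta}+\frac1{9\sqrt K},\qquad f_k\triangleq G_kJ_k\xi+h\tau s_k+\gamma_kE_k.\tag{10}$$

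The first two terms of $f_k$ are the linearized change in $E_k$ if scenario $k$ is left alone. The third term removes existing error at a rate proportional to the scenario's movement. These quantities are computed only for the scenarios that are drawn.

---

**Algorithm 1:** The sampled decomposition algorithm for the SINP problem.

**Initialize** $\tau=1/\mu^0$, $\theta=10^{-6}$ and $N=\lceil Q(\sqrt K+96n)\rceil$. From the input $z^0$, obtain $z$ with $\lambda(z,\tau)\le\theta/100$ as in Sub-appendix A.1. Choose the anchors and multipliers as in item 2 of Lemma 4, compute $P$ by Lemma 7, and build the tree.

**while** $\tau<1/\varepsilon$ or $\theta>1/\sqrt K$ **do**

1. If $\tau<1/\varepsilon$, set $h=\theta/(200\sqrt\nu)$ and $\theta^+=\theta$. Otherwise set $h=0$ and $\theta^+=(1-1/(1000\sqrt K))\theta$. Put $\tau^+=(1+h)\tau$.
2. Generate $X_1$ and compute $P^+$ by (7).
3. Let $\xi$ minimize $R^{\mathsf T}\xi+\frac12\xi^{\mathsf T}P^+\xi$ subject to $A\xi=0$.
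4. Make $N$ independent $X$-draws with $X=[X_1,\ 2\xi/\theta]$. Let $\chi_k$ be the number of times $k$ is returned, divided by $Np_k$.
5. For each $k$ with $\chi_k>0$, compute $y_k$, $E_k$ and $f_k$, and solve (2) with data $(f_k,0)$ to obtain $(v_k,w_k)$. Set
$$\hat x_k\leftarrow x+\xi,\qquad\hat y_k\leftarrow y_k+J_k\xi+\chi_kv_k,\qquad u_k\leftarrow u_k+\chi_kw_k/\tau^+.$$
Update $s_k$, the stored sum in (4), and the tree.
6. Set $(x,\tau,\theta,P)\leftarrow(x+\xi,\tau^+,\theta^+,P^+)$.

**return** $x$, the vectors (3), and $\mu=1/\tau$.

---

The algorithm stops with failure if it encounters a point that is not interior. All counts below refer to exact real arithmetic.

**Theorem 1.** *Let Assumption 1 hold, and let a strictly feasible $z^0$ with $\lambda(z^0,1/\mu^0)\le\kappa$ be given. Algorithm 1 makes*

$$\mathcal O\big(\sqrt{n+Km}\,L+\sqrt K\ln K\big)$$

*iterations. Including initialization and output, it uses*

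$$\widetilde{\mathcal O}\big(\sqrt{n+Km}\,(\sqrt K+n)\,L\big)\ \le\ \widetilde{\mathcal O}\big((K+n^2)\sqrt m\,L\big)$$

*solves. With probability at least $1-\beta$, it returns a strictly feasible $z$ and $\mu\le\varepsilon$ such that $\delta(x,\mu)\le\kappa$ and the objective value of $z$ is within $2\nu\mu$ of optimal.*

**Proof** See Sub-appendices A.1–A.3. □

By Lemma 4, the starting condition $\delta(x^0,\mu^0)\le\kappa$ of [2] implies ours when $x^0$ is supplied with its second-stage solutions. We do not count the cost of finding this input.

In the next result, $\omega\in(2,3]$ is any exponent for which $n\times n$ matrices can be multiplied in $\mathcal O(n^\omega)$ operations. Square roots and random samples have unit cost.

**Corollary 1.** *In Theorem 1, suppose that a solve costs at most $\mathcal S\ge n+m$ operations. Then Algorithm 1 uses*

$$\widetilde{\mathcal O}\Big(\sqrt{n+Km}\,\big((\sqrt K+n)\mathcal S+n^\omega\big)L\Big)$$

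*operations. For $K\ge n^{2\omega-2}$, this is $\widetilde{\mathcal O}(K\sqrt m\,\mathcal SL)$.*

**Corollary 2.** *Replace the two cones in (1) by closed convex sets with self-concordant barriers of parameters $\vartheta_0,\vartheta\ge1$ and positive definite Hessians. Suppose that the gradients and Hessians can be evaluated. Under the hypotheses of Theorem 1, the same output guarantee holds with $\widetilde{\mathcal O}(\sqrt{\vartheta_0+K\vartheta}\,(\sqrt K+n)L)$ solves. For $K\ge\max\{n^2,\vartheta_0\}$, the average is $\widetilde{\mathcal O}(\sqrt\vartheta\,L)$ solves per scenario.*

**Proof of Corollaries 1 and 2** See Sub-appendix A.3. □

Table 1 compares Theorem 1 with earlier methods. Its fourth row is our own accounting of the restart scheme in [10]. That scheme makes about $j^2$ coordinate updates in the $j$ iterations between restarts. We charge one solve per update and $\min\{n,m\}$ solves per scenario at a restart, and then optimize $j$.

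**Table 1:** Average second-stage work per scenario and per digit of accuracy, for $K\ge n^2$. Logarithmic factors are omitted.

| Method | Work per scenario |
|---|---|
| Long-step decomposition [2] | $Km$ exact minimizations, with Hessians |
| Short-step decomposition [2] | $\sqrt{Km}$ exact minimizations, with Hessians |
| Cutting planes [20] | $n$ exact minimizations |
| Lazily updated factorization [9, 10] | $\sqrt{m\min\{n,m\}}$ solves |
| Algorithm 1 | $\sqrt m$ solves |

Corollary 1 also gives better running times. Problem (1) has treewidth $\mathcal O(n+m)$, for which the bound of [10] is $\widetilde{\mathcal O}(Km(n+m)^{(\omega+1)/2})$ operations per digit when $K\ge n$. We give two comparisons, both for $K\ge n^{2\omega-2}$.

**Example 1 (Dense data).** Here $\mathcal S=\mathcal O(m^\omega+mn)$, so we obtain $\widetilde{\mathcal O}(K(m^{\omega+1/2}+m^{3/2}n))$ operations per digit. This is linear in $n$, and it improves on [10] when $n\ge m^{3/2}$.

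**Example 2 (Banded recourse).** Let $n=m$, and let each $T_k$ have $\mathcal O(m)$ nonzero entries in arbitrary positions. Suppose that $W_k$, with its first column removed, has full row rank and bounded bandwidth. Since $G_k$ is arrow-shaped, $W_kG_k^{-1}W_k^{\mathsf T}$ is a positive definite banded matrix plus a rank-one term. Hence $\mathcal S=\mathcal O(m)$. We obtain $\widetilde{\mathcal O}(Km^{3/2})$ operations per digit, compared with $\widetilde{\mathcal O}(Km^{(\omega+3)/2})$.

## 6. Conclusions

For $K\ge n^2$, the central path of the SINP problem can be followed with $\widetilde{\mathcal O}(\sqrt m\,L)$ second-stage linear systems per scenario on average. This replaces the $\mathcal O(\sqrt{n+Km}\,L)$ exact minimizations and Hessian evaluations per scenario in [2].

The algorithm is randomized, and its constants were chosen for the proof. We report no numerical experiments and prove no lower bound. It remains to determine whether the threshold $K\ge n^2$ can be lowered to $K\ge n$.

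## Appendix A: Complexity proofs

### A.1. The initialization

Suppose that $0.9H\preceq P\preceq1.1H$ and that $\xi$ minimizes $R^{\mathsf T}\xi+\frac12\xi^{\mathsf T}P\xi$ on $\ker A$. Diagonalizing the two quadratic forms simultaneously on $\ker A$ gives

$$\|\xi\|_H\le\tfrac{10}9|R|_H,\qquad|R+H\xi|_H\le\tfrac19|R|_H.\tag{A1}$$

Let $\lambda=\lambda(z,\tau)\le\kappa$. Choose the anchors, multipliers and vectors $v_k$ as in item 2 of Lemma 4. Compute $P$ by Lemma 7, compute this $\xi$, and move by $\xi$ in $x$ and by $J_k\xi+v_k$ in $y_k$.

By (5) and (A1), the step has local length $r\le10\lambda/9<0.15$, and the linearized gradient after the step has dual norm at most $\lambda/9$. Item 2 of Lemma 1 holds for every self-concordant function with positive definite Hessian, and in particular for $F_\tau$. The new point is therefore strictly feasible, and its decrement is at most

$$\frac1{1-r}\Big(\frac\lambda9+\frac{r^2}{1-r}\Big)\le\frac\lambda2 .$$

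A fixed number of these steps gives $\lambda\le10^{-8}$. Thus initialization, including the tree, takes $\widetilde{\mathcal O}(K+n)$ solves and fails with negligible probability.

### A.2. The proximity conditions

We analyze the algorithm with exact draws. We will show that, at the start of each iteration, $z$ is strictly feasible and, for all $k$,

$$|R|_H\le\frac\theta{10},\qquad\|E_k\|_k^*\le\frac\theta{20},\qquad\operatorname{dist}(y_k,\hat y_k)\le21\theta,\qquad\frac H2\preceq P\preceq2H.\tag{A2}$$

These conditions hold after a successful initialization, which in fact gives $\|E_k\|_{y_k}^*\le\theta/100$.

Call an iteration *regular* if it begins at a strictly feasible point satisfying (A2) and the conclusions of Lemma 5 hold in Step 2. For the analysis, stop the run as soon as one of these requirements fails. Regularity is determined before the draws of Step 4, and so are all the $\gamma_k$ and $f_k$.

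**Lemma 8.** *In a regular iteration, $X$ is admissible, $\|\xi\|_H\le\theta/9$ and $\|\gamma\|_2\le2/9$. For every $k$,*

$$\|h\tau s_k\|_k^*\le\frac{\theta}{100\sqrt K},\qquad\|f_k\|_k^*\le2\theta\gamma_k,\qquad Np_k\ge Q\max\{\gamma_k,\sigma_k\}.$$

**Proof** The bound on $\xi$ follows from (A1). It gives $\sum_k\|M_k\xi\|_2^2\le\theta^2/81$, which implies the bound on $\gamma$ and, with Lemma 5, admissibility.

By (A2) and Lemma 1, $\|\tau s_k\|_k^*\le\theta/20+e^{21\theta}\sqrt\vartheta\le2\sqrt\vartheta$. Since $h\le\theta/(200\sqrt{K\vartheta})$, the first displayed bound follows. The first two terms of $f_k$ then have total norm at most $\theta\gamma_k$, and the third has norm at most $\theta\gamma_k/20$.

Finally, Lemma 5 gives $p_k\ge\sigma_k/(96n)$, and

$$p_k\ge\frac1{2K}+\frac{\|M_k\xi\|_2^2}{\theta^2}\ge\frac1{4K}+\frac{\|M_k\xi\|_2}{\theta\sqrt K}\ge\frac{\gamma_k}{\sqrt K}.$$

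The choice of $N$ completes the proof. □

The next lemma is the main step. It shows that every scenario stays centered, including those that are not drawn. A superscript $+$ denotes a value at the end of an iteration.

**Lemma 9.** *Except with negligible probability, the following holds for every regular iteration and every $k$. The point $y_k^+$ is interior, and*

$$\operatorname{dist}(y_k^+,\hat y_k)\le21\theta^+,\qquad\|E_k^+\|_{\hat y_k^+}^*\le\theta^+/20 .$$

**Proof** Fix $k$ and omit it from the notation. Subscripts now denote iterations.

*The recurrence.* Whether or not the scenario is drawn, $y^+=y+J\xi+\chi v$. Lemmas 3 and 8 give

$$\Delta\triangleq\|y^+-y\|_{\hat y}\le\theta\gamma(1+2\chi).\tag{A3}$$

If $y^+$ is interior, put $r=\nabla\ell(y^+)-\nabla\ell(y)-G(y^+-y)$. We have $\tau^+s^+=\tau s+h\tau s-\chi W^{\mathsf T}w$ and $Gv-W^{\mathsf T}w=-f$. Therefore

$$E^+=E+h\tau s+GJ\xi-\chi f+r=(1-\gamma)E-(\chi-1)f+r.\tag{A4}$$

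*The windows.* Divide the regular iterations into consecutive windows. A window is completed at the end of the first iteration at which its sum of $\gamma_t$ reaches $1$. This sum never exceeds $11/9$.

Since $\gamma_t\ge1/(9\sqrt K)$, a window has at most $10\sqrt K$ iterations. Hence $\theta$ decreases by at most one percent during it. Window starts are stopping times. Condition on the history up to one of them, and write $y_\circ,E_\circ,\theta_\circ$ for the values there. All sums and products below begin at the start of this window.

*The movement in a window.* Each draw contributes

$$\frac{\gamma_t}{Np_t}\big(\mathbf 1\{\text{the draw returns }k\}-p_t\big)$$

to $\gamma_t(\chi_t-1)$. These contributions are martingale increments of size at most $1/Q$. Their conditional second moments sum to at most $\sum_t\gamma_t/Q\le2/Q$. By (T3), except with negligible probability,

$$\Big|\sum_{j\le t}\gamma_j(\chi_j-1)\Big|\le\frac12\qquad\text{throughout the window.}\tag{A5}$$

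As long as (A5) holds, (A3) gives $\sum_{j\le t}\Delta_j\le5\theta_\circ$. By (A2) and Lemma 1, every point of $[y_j,y_{j+1}]$ is then interior and within distance $2\Delta_j$ of $y_j$. Consequently, every vertex of the polygon traced in the window is within distance $10\theta_\circ$ of every later point of that polygon.

*The noise in a window.* Put $\Pi_t=\prod_{j\le t}(1-\gamma_j)$. This number is determined before Step 4 of iteration $t$. Since $\gamma_j\le2/9$, it satisfies $\Pi_t\ge e^{-11/7}>1/5$.

If (A5) holds before iteration $t$, then $\operatorname{dist}(\hat y_t,y_\circ)\le31\theta_\circ$, and so $\|\Pi_t^{-1}f_t\|_{y_\circ}^*\le11\theta_\circ\gamma_t$. Consider the martingale $\sum_j\Pi_j^{-1}(\chi_j-1)f_j$, exposed draw by draw and stopped after the first iteration violating (A5). In the fixed norm $\|\cdot\|_{y_\circ}^*$, its increments are at most $11\theta_\circ/Q$. Their conditional second moments sum to at most $242\theta_\circ^2/Q$. Thus, except with negligible probability, both (A5) and

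$$\Big\|\sum_{j\le t}\Pi_j^{-1}(\chi_j-1)f_j\Big\|_{y_\circ}^*\le\frac{\theta_\circ}{1000}\tag{A6}$$

hold throughout the window. By a union bound, we may assume that they hold for all windows of all scenarios. The rest of the proof is deterministic.

*The anchors.* In a completed window, (A5) gives $\sum_j\gamma_j\chi_j\ge1/2$, so the scenario is drawn at least once. The anchor $\hat y_t$ is therefore a vertex of the current or the preceding window. It follows that every point of $[y_t,y_{t+1}]$ is within distance

$$10\theta_\circ/0.99+10\theta_\circ\le21\theta_{t+1}$$

of $\hat y_t$. This proves the first inequality of the lemma.

Item 3 of Lemma 1 now gives $\|r_t\|_{\hat y_t}^*\le43\theta_\circ\Delta_t$. After changing norms,

$$\sum_j\|r_j\|_{y_\circ}^*\le220\theta_\circ^2\le\theta_\circ/1000 .$$

*The errors.* Solving (A4) yields

$$E_{t+1}=\Pi_tE_\circ-\Pi_t\sum_{j\le t}\Pi_j^{-1}(\chi_j-1)f_j+\sum_{j\le t}\frac{\Pi_t}{\Pi_j}r_j .$$

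Hence $\|E_{t+1}\|_{y_\circ}^*\le\Pi_t\|E_\circ\|_{y_\circ}^*+\theta_\circ/500$.

We claim that $\|E_\circ\|_{y_\circ}^*\le\theta_\circ/100$ at every window start. This holds for the first window. If it holds for a given window, then $\|E_{t+1}\|_{y_\circ}^*\le0.012\theta_\circ$ throughout that window. At its completion $\Pi_t\le1/e$, and the bound improves to $0.006\theta_\circ$.

Passing to the norm at $y_{t+1}$ or $\hat y_{t+1}$ costs a factor of at most $1.001$, and $\theta_{t+1}\ge0.99\theta_\circ$. This proves the claim for the next window, as well as the second inequality of the lemma. □

**Lemma 10.** *Except with negligible probability, every regular iteration ends at a strictly feasible point satisfying (A2).*

**Proof** Assume the conclusion of Lemma 9. The new anchor is either $\hat y_k$ or $y_k^+$, so the two second-stage conditions in (A2) hold. The point $x^+$ is interior because $\|\xi\|_x\le\theta/9$, and all equality constraints are preserved. Item 1 of Lemma 3 and item 2 of Lemma 1 give

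$$e^{-42\theta}H\preceq H^+\preceq e^{42\theta}H.\tag{A7}$$

In particular, $H^+/2\preceq P^+\preceq2H^+$.

It remains to bound the residual. Put $r_0=\nabla\ell(x^+)-\nabla\ell(x)-\nabla^2\ell(x)\xi$. Using $T_k^{\mathsf T}w_k=J_k^{\mathsf T}f_k$ in (4), we obtain

$$R^+=(R+H\xi)+h(R-\nabla\ell(x))+r_0+\sum_kJ_k^{\mathsf T}(h\tau s_k+\gamma_kE_k)+\sum_k(\chi_k-1)J_k^{\mathsf T}f_k.\tag{A8}$$

By (A1), (A2) and Lemmas 1, 3 and 8, the first four terms have seminorms $|\cdot|_H$ at most

$$\frac\theta{90},\qquad\frac\theta{100},\qquad\theta^2,\qquad\frac\theta{100}+\frac29\cdot\frac\theta{20},$$

respectively.

The last term is the centered sum of $N$ independent vectors. A draw that returns $k$ contributes $J_k^{\mathsf T}f_k/(Np_k)$, and an empty draw contributes zero. Since $Np_k\ge Q\sqrt{\gamma_k\sigma_k}$, the $H^{-1}$-norm of a contribution is at most

$$\frac{2\theta\gamma_k\sqrt{\sigma_k}}{Np_k}\le\frac{2\theta\sqrt{\gamma_k}}Q\le\frac\theta Q .$$

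The second moments sum to at most $\sum_k4\theta^2\gamma_k^2\sigma_k/(Np_k)\le\theta^2/Q$. By (T3), the last term of (A8) has norm at most $\theta/100$, except with negligible probability.

Thus $|R^+|_H\le0.06\theta$. By (A7), $|R^+|_{H^+}\le\theta^+/10$. □

### A.3. Proofs of the complexity results

**Proof of Theorem 1.** The parameters $\tau$ and $\theta$ follow a deterministic schedule. There are $\mathcal O(\sqrt\nu\,L)$ iterations with $h>0$ and $\mathcal O(\sqrt K\ln K)$ with $h=0$.

An iteration makes $\widetilde{\mathcal O}(\sqrt K+n)$ draws and changes of anchor, each costing $\widetilde{\mathcal O}(1)$ solves. Initialization and output add $\widetilde{\mathcal O}(K+n)$ solves. Since $\nu=\Theta(n+Km)$, this gives the first bound on the number of solves. The second follows from $\sqrt{n+Km}\le\sqrt m\,(\sqrt K+n)$.

By Sub-appendix A.1 and Lemmas 5 and 10, the run with exact draws is regular throughout and satisfies (A2) at termination, except with negligible probability. Lemma 6 transfers this conclusion to the implemented algorithm. For $C$ sufficiently large, the total failure probability is at most $\beta$.

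At termination, $\mu\le\varepsilon$ and $\theta\le\min\{10^{-6},1/\sqrt K\}$. Lemma 4 gives

$$\lambda(z,\tau)\le e^{21\theta}\Big(\frac\theta{10}+\frac{\sqrt K\,\theta}{20}\Big)<\frac1{10}.$$

Lemma 2 completes the proof. □

**Proof of Corollary 1.** Each draw or change of anchor costs $\widetilde{\mathcal O}(\mathcal S)$ operations. Forming (7) from $\widetilde{\mathcal O}(n)$ rows, factoring it and computing $\xi$ cost $\widetilde{\mathcal O}(n^\omega)$ operations per iteration. Initialization and output cost $\widetilde{\mathcal O}((K+n)\mathcal S+n^\omega)$. This gives the first bound. If $K\ge n^{2\omega-2}$, then $n\le\sqrt K$ and $n^\omega\le\sqrt K\,\mathcal S$, which gives the second. □

**Proof of Corollary 2.** The cones enter the argument only through self-concordance, the barrier parameters, and a factorization $\nabla^2\ell=B^{\mathsf T}B$ with $\mathcal O(m)$ rows. For a general barrier, take $B$ to be a Cholesky factor. Its sparsity plays no role in the number of solves. The proof of Theorem 1 then applies with $\nu=\vartheta_0+K\vartheta$. □
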